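# The Monotonicity Range of the Equation Reformulation of $\ell_1$-Norm Problems Is NP-Hard to Approximate within Any Factor below Two

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free projection methods, such as the DF-LSTT method of Ibrahim et al. [Mathematics, 2020, 8, 602], treat the $\ell_1$-regularized least-squares problem with matrix $A$ as an equation $\min\{z,Hz+c\}=0$. Their convergence theory assumes that this mapping is monotone, which is true only if the objective is scaled by a sufficiently small factor. In this paper, we determine the largest admissible factor and show that it lies between the known value $2/\|A\|^2$ and twice that value. Our main result is that, for every fixed small $\varepsilon>0$, it is NP-hard to distinguish matrices for which it equals $4/\|A\|^2$ from matrices for which it is at most $(2+\varepsilon)/\|A\|^2$. Thus, unless P = NP, no polynomial-time scaling rule has a better constant worst-case ratio than the known one. In addition, for every rational pair of extreme singular values, we determine whether the mapping is always monotone, never monotone, or co-NP-complete to test. These results concern the monotonicity hypothesis and do not assert that a method diverges when it fails.

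**Keywords:** compressed sensing; $\ell_1$-norm regularization; monotone equations; projection method; hardness of approximation

**MSC:** 47H05; 68Q17; 90C33

## 1. Introduction

In compressive sensing, a sparse signal $t\in R^n$ is to be recovered from measurements $b\approx At$, where $A\in R^{m\times n}$. Finding the sparsest solution is NP-hard [1], so one usually solves

$$\min_t\ \tau\|t\|_1+\tfrac12\|At-b\|^2,\qquad \tau>0. \tag{1}$$

Figueiredo, Nowak, and Wright [2] split $t$ into its positive and negative parts. This turns (1) into the minimization of $\frac12z^THz+c^Tz$ over $z\in R^{2n}_+$, where

$$B=[A,\ -A],\qquad H=B^TB,\qquad c=\tau e-B^Tb,$$

and $e$ is the vector of ones. Xiao, Wang, and Hu [3] proposed to solve the optimality condition

$$F(z):=\min\{z,\ Hz+c\}=0, \tag{2}$$

with the minimum taken componentwise, by a projection method for monotone equations. The same route was taken by Xiao and Zhu [4], and by Ibrahim et al. [5] for their least-square-based three-term method DF-LSTT.

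The convergence theorem in [5] applies to (2) through Assumption A2 of that paper, which states, with reference to ([3], Lemma 2.2), that

$$(F(z)-F(z'))^T(z-z')\ge0,\qquad\forall z,z'\in R^{2n}. \tag{3}$$

Without a restriction on $A$, this is false; it fails for $A=[1\ \ 1\ \ 1]$. It can be restored by scaling. Replacing $(A,b,\tau)$ with $(\sqrt\gamma A,\sqrt\gamma b,\gamma\tau)$ preserves the solutions of (1) and replaces $F$ with

$$F_\gamma(z):=\min\{z,\ \gamma(Hz+c)\},$$

the projected gradient residual with step-size $\gamma>0$. Zhao and Li [6] proved that such a residual is monotone if the step-size is at most four times the cocoercivity modulus of the underlying operator. Since $\|H\|=2\|A\|^2$, their condition reads $\gamma\le2/\|A\|^2$. This is the best earlier condition known to us.

Motivated by [5,6], we ask how far this range can be enlarged. For $A\neq0$, we prove the following.

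1. There is a number $\gamma^*(A)\in[2/\|A\|^2,\,4/\|A\|^2]$, independent of $b$ and $\tau$, such that $F_\gamma$ is monotone on $R^{2n}$ exactly when $\gamma\le\gamma^*(A)$ (Theorem 1).
2. It is NP-hard to tell whether $\gamma^*(A)$ is at the upper end of this interval or close to the lower end. This holds for underdetermined matrices with well-conditioned rows, and also for square matrices whose condition number is bounded in terms of the required closeness (Theorem 3).
3. If the largest and smallest singular values are prescribed rational numbers, then either they already decide (3), or deciding (3) is co-NP-complete. We give the boundary between these cases explicitly (Theorem 4).

Hardness results are known for several other matrix conditions, including semidefiniteness of interval matrices [7], the P-matrix property [8], and the restricted isometry property [9,10]. They are also known for monotonicity questions about general ReLU networks [11]. The closest is Tunçel's theorem [12] on the condition number $\bar\chi$, which determines $\gamma^*(A)$ when $A$ has orthonormal rows (see Remark 3). To our knowledge, none of these gives a constant-factor gap for $\gamma^*$. Our reduction uses the encoding of Label Cover by linear equations due to Arora, Babai, Stern, and Sweedyk [13], and random signed combinations as in Guruswami and Raghavendra [14]. To these we add a subspace whose vectors are forced to spread over many orders of magnitude, and a matrix that converts this property into the full factor of two.

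Section 2 reformulates (3) as a condition on $A$. Section 3 gives the algorithm that constructs the hard matrices, and Section 4 proves the lower bounds. Section 5 treats common sensing matrices. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$, $x_J$ is a subvector, $A_J$ is a column submatrix, and $\oplus$ is the block diagonal sum. We write

$$G=A^TA,\qquad \omega(A)=\min_{\|x\|=1}\|Ax\|,$$

so that $\omega(A)=0$ when $m<n$.

## 2. Reformulation of the Model

Let $\nu(A)$ be the smallest number $\nu\ge0$ such that

$$\|Gx\|^2+\|(Gx)_J\|^2\le\nu\,x^TGx\qquad\text{for all }J\subseteq[n]\text{ and all }x\text{ with }x_J=0. \tag{4}$$

This number depends only on $G$. We use the norm $|g|_J:=(\|g\|^2+\|g_J\|^2)^{1/2}$ and the function

$$\Psi(\sigma,\omega):=\sigma^2+\big(\max\{0,\ \sigma-\sqrt2\,\omega\}\big)^2 .$$

**Lemma 1.** *The following statements hold:*

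1. $\|A\|^2\le\nu(A)\le\Psi(\|A\|,\omega(A))\le2\|A\|^2$, *and* $\nu(sA)=s^2\nu(A)$.
2. *If* $G=A_1^TA_1\oplus A_2^TA_2$, *then* $\nu(A)=\max\{\nu(A_1),\nu(A_2)\}$. *For a* $1\times1$ *matrix,* $\nu([s])=s^2$.
3. *If* $\|Q^TQ-I\|\le\delta\le1/10$, *then* $(1-5\delta)\nu(A)\le\nu(QA)\le(1+5\delta)\nu(A)$.

**Proof.** Homogeneity is clear, and $J=\emptyset$ gives $\nu(A)\ge\|A\|^2$. For the upper bound, we use a spectral shift, as in the usual proof of Wielandt's inequality. Put $\sigma=\|A\|$, $\omega'=\min\{\omega(A),\sigma/\sqrt2\}$, and $s=\sqrt2\sigma\omega'$. Then $\Psi:=\Psi(\sigma,\omega(A))=2\sigma^2+2\omega'^2-2s$. If $x_J=0$, we have $(Gx)_J=((G-sI)x)_J$, and therefore

$$|Gx|_J^2-\Psi x^TGx\le x^T\big(G^2+(G-sI)^2-\Psi G\big)x=2x^T(G-\sigma^2I)(G-\omega'^2I)x\le0 .$$

This proves the first assertion. The second holds because both sides of (4) are additive over the blocks.

For the third, let $Ax\ne0$. By the first assertion,

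$$|A^T(Q^TQ-I)Ax|_J\le\sqrt2\,\delta\|A\|\|Ax\|\le\sqrt2\,\delta\sqrt{\nu(A)}\,\|Ax\|.$$

Moreover, $\|QAx\|^2/\|Ax\|^2\in[1-\delta,1+\delta]$. Taking suprema over the pairs $(x,J)$ in (4), we obtain

$$\frac{(1-\sqrt2\delta)^2}{1+\delta}\,\nu(A)\le\nu(QA)\le\frac{(1+\sqrt2\delta)^2}{1-\delta}\,\nu(A).$$

For $\delta\le1/10$, both factors lie in $[1-5\delta,1+5\delta]$. $\square$

**Theorem 1.** *For any $b$ and $\tau>0$, the mapping $F$ is monotone on $R^{2n}$ if and only if $\nu(A)\le4$. Consequently, for $A\ne0$, the mapping $F_\gamma$ is monotone if and only if*

$$\gamma\le\gamma^*(A):=\frac4{\nu(A)},\qquad\text{and}\qquad\frac2{\|A\|^2}\le\gamma^*(A)\le\frac4{\|A\|^2}. \tag{5}$$

**Proof.** For $\Gamma\subseteq[2n]$, let $M_\Gamma$ have the rows of $H$ on $\Gamma$ and the rows of the identity elsewhere. For $h\in R^{2n}$, put $p=B_\Gamma h_\Gamma$. Then

$$h^TM_\Gamma h=p^T(p+B_{\Gamma^c}h_{\Gamma^c})+\|h_{\Gamma^c}\|^2=\|p\|^2-\tfrac14\|B_{\Gamma^c}^Tp\|^2+\|h_{\Gamma^c}+\tfrac12B_{\Gamma^c}^Tp\|^2. \tag{6}$$

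Let $J=\{j\in[n]:j\notin\Gamma,\ n+j\notin\Gamma\}$. As $h_\Gamma$ varies, $p$ ranges over the vectors $Ax$ with $x_J=0$. For such a vector,

$$\|p\|^2=x^TGx,\qquad\|B_{\Gamma^c}^Tp\|^2\le|Gx|_J^2, \tag{7}$$

with equality if $\Gamma$ contains no pair $\{j,n+j\}$.

Suppose that $\nu(A)\le4$. By (6) and (7), $h^TM_\Gamma h\ge0$ for all $\Gamma$ and $h$. The function $\theta\mapsto h^TF(z+\theta h)$ is continuous and piecewise affine, and each of its slopes has the form $h^TM_\Gamma h$. It is therefore nondecreasing, which gives (3).

Conversely, suppose that $\nu(A)>4$, and let $(x,J)$ violate (4) with $\nu=4$. Let $Z$ be the set of indices of the zero rows of $\frac12I-G$. The matrix $G$ is block diagonal with the block $\frac12I$ on $Z$. By Lemma 1, we may take the violating pair from the other block, and hence assume that $Z\subseteq J$.

For $z=(s+t/2,\ s-t/2)$ with $s,t\in R^n$, we have

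$$z-(Hz+c)=(s-\tau e+w,\ s-\tau e-w),\qquad w=(\tfrac12I-G)t+A^Tb .$$

For $j\notin J$, the component $w_j$ is a nonconstant affine function of $t$. Choose $t$ so that all these components are nonzero. Set $s_j=\tau$ for $j\notin J$, and take $s_j<\tau-|w_j|$ for $j\in J$.

Near this point $z$, the mapping $F$ is affine with matrix $M_\Gamma$, where $\Gamma$ contains exactly one of $j,n+j$ for $j\notin J$ and neither for $j\in J$. Choose $h_\Gamma$ with $B_\Gamma h_\Gamma=Ax$, and put $h_{\Gamma^c}=-\frac12B_{\Gamma^c}^TAx$. Then

$$h^TM_\Gamma h=x^TGx-\tfrac14|Gx|_J^2<0, \tag{8}$$

so (3) fails. Finally, (5) follows by applying the result to $\sqrt\gamma A$ and using Lemma 1. $\square$

Projection methods rely on a consequence of (3), namely $F(z)^T(z-z_*)\ge0$ for a zero $z_*$; see ([5], Equations (20) and (21)). For matrices with independent columns, requiring only this inequality for all $b$ does not enlarge the range.

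**Lemma 2.** *Suppose that $A$ has independent columns, $\nu(A)>4$, and $\tau>0$. Then there is a vector $b$ for which $F$ has a unique zero $z_*$, and $F(z)^T(z-z_*)<0$ at points $z\in R^{2n}$ arbitrarily close to $z_*$. For this $b$, the mapping $F$ is not monotone even on $R^{2n}_+$.*

**Proof.** Let $(x,J)$ violate (4) with $\nu=4$, and let $t_*$ be the indicator vector of $T=[n]\setminus J$. Put $b=A(t_*+\tau G^{-1}t_*)$ and $z_*=(t_*,0)$. Then $Hz_*+c=\tau(e-t_*,\ e+t_*)$, so $F(z)=M_T(z-z_*)$ near $z_*$. The zero is unique because (1) is strictly convex, and every zero consists of the positive and negative parts of its minimizer.

As in (8), some $h$ satisfies $h^TM_Th<0$, and the points $z_*+\theta h$ with small $\theta\ne0$ prove the first claim. The second follows because every neighborhood of $z_*$ meets the interior of $R^{2n}_+$. $\square$

## 3. Algorithm

An instance of *Label Cover* consists of a bipartite multigraph $(U,V,E)$, an alphabet $[\ell]$, and a map $\pi_f:[\ell]\to[\ell]$ for each edge $f$. We assume that all vertices of $U$ have the same positive degree. A labeling of the vertices *satisfies* $f=(u,v)$ if $\pi_f$ sends the label of $u$ to the label of $v$. The following algorithm converts such an instance into a matrix.

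---

**Algorithm 1** Construction of a hard matrix

---

**Input.** A Label Cover instance, a number $\delta\le1/200$ with $1/\delta$ a positive integer, and a choice of variant (a) or (b).

**Step 0.** Set $q=\delta^{-2}$, $\Lambda_s=4\ell^2(4q)^s$, and $C=q\Lambda_{q-1}+1$. Form a list of length $2q^2$ that contains each of $\pm1,\dots,\pm q$ once and is otherwise zero. Let $\Omega$ be its $\ell$-fold Cartesian power, counted with multiplicity.

**Step 1.** In the unknowns $\xi\in R$ and $x_u,y_v\in R^\ell$, form the homogeneous system

$$\sum_{i}y_v(i)=\xi\quad(v\in V),\qquad y_v(i)=\sum_{i':\,\pi_f(i')=i}x_u(i')\quad(f=(u,v)\in E,\ i\in[\ell]). \tag{9}$$

**Step 2.** Index $N=q|U||\Omega|$ coordinates by triples $(u,w,s)\in U\times\Omega\times\{0,\dots,q-1\}$. Let $K\subseteq R^N$ be the image of the solution space of (9) under the linear map

$$k(u,w,0)=(q-1)\xi,\qquad k(u,w,s)=\Lambda_s\,w^Tx_u-\xi\quad(1\le s\le q-1). \tag{10}$$

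**Step 3.** Let $P_e$, $P_K$, and $P_M$ be the orthogonal projectors onto $\operatorname{span}\{e\}$, $K$, and $M=(K+\operatorname{span}\{e\})^\perp$. Set $\eta=0$ in variant (a) and $\eta=1/(qC)$ in variant (b), and put

$$G^\circ=P_e+\tfrac12P_M+\eta^2P_K. \tag{11}$$

**Step 4.** Define a factor $A^\circ$ of $G^\circ$ and a rational approximation $\tilde A$ as follows.

(a) Compute a rational orthogonal basis $r_1,r_2,\dots$ of $M$. Let $A^\circ$ have the rows $e^T/\|e\|$ and $r_i^T/(\sqrt2\|r_i\|)$. Obtain $\tilde A$ by replacing each normalizing multiplier with a rational number, with relative error at most $\delta/3$.

(b) Let $A^\circ=P_e+P_M/\sqrt2+\eta P_K$. Obtain $\tilde A$ by replacing each entry with a multiple of $\eta\delta/(3N)$, with error at most $\eta\delta/(3N)$.

**Step 5.** Output $A=\big((1-7\delta)\tilde A\big)\oplus[1]$. In variant (a), append a zero column if $K=\{0\}$.

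---

**Remark 1.** *The eigenvalue $\frac12$ in (11) has two roles. It is small enough that vectors in $M$ cannot by themselves push $\nu$ above $1$. It is also large enough that zeros created by adding a vector of $M$ to $e$ bring no gain in (4). A gain can then come only from $K$, as Equation (12) below shows.*

**Lemma 3.** *For fixed $\delta$ and $\ell$, Algorithm 1 runs in polynomial time. Moreover, $K\perp e$, $A^{\circ T}A^\circ=G^\circ$, and $\tilde A=QA^\circ$ with $\|Q^TQ-I\|\le\delta$. The output satisfies $\|A\|=1$ and has the following properties:*

*(a) In variant (a), it has fewer rows than columns, and the singular values of $A^T$ lie in $[2/3,1]$.*

*(b) In variant (b), it is square, $\omega(A)\ge\eta/2$, and its entries have a common denominator of size $O(N)$.*

**Proof.** The numbers $|\Omega|$ and $\Lambda_s$ are constants. The remaining operations are rational Gaussian elimination, orthogonalization without normalization, and approximation of square roots, all of which take polynomial time.

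The vectors of $\Omega$ sum to zero, so the coordinates in (10) sum to zero. Thus $K\perp e$, the three projectors are mutually orthogonal, and $A^{\circ T}A^\circ=G^\circ$.

In variant (a), $Q$ is diagonal and $\|Q-I\|\le\delta/3$. In variant (b), $\|\tilde A-A^\circ\|\le\eta\delta/3$ and $\omega(A^\circ)\ge\eta$, so $Q=\tilde A(A^\circ)^{-1}$ satisfies the same bound. In both cases, $\|Q^TQ-I\|\le\delta$.

The remaining claims follow from $\|A^\circ\|=1$ and the inequalities $(1-7\delta)\sqrt{1+\delta}\le1$ and $(1-7\delta)\sqrt{(1-\delta)/2}\ge2/3$. In variant (b), the integer $3N/(\eta\delta^2)$ is a common denominator. $\square$

## 4. Complexity of Global Monotonicity

In this section, we prove the two lower bounds. The first uses the following standard consequence of the PCP theorem [15,16] and the parallel repetition theorem [17].

**Theorem 2** ([15–17])**.** *For every $\rho\in(0,1)$, there is an $\ell$ such that the following problem is NP-hard. Given a Label Cover instance as in Section 3 with alphabet $[\ell]$, distinguish the case in which some labeling satisfies every edge from the case in which every labeling satisfies at most a fraction $\rho$ of the edges.*

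We take $\rho=q^{-3}$, and call the two cases *Yes* and *No*. The next lemma says that $K$ contains an almost constant vector in the Yes case. In the No case, no vector of $K$ has many nonzero entries of comparable size.

**Lemma 4.** *Let $K$ be generated by Algorithm 1. Then the following statements hold:*

1. *In the Yes case, some $k\in K$ has $\|k\|_\infty\le C$ and $k_j=-1$ for all but at most $2N/q$ indices $j$.*
2. *In the No case, for every $k\in K$ and every $\theta>0$, at most $5N/q$ indices satisfy $\theta\le|k_j|\le q\theta$.*

**Proof.** In the Yes case, take $\xi=1$, and let $x_u,y_v$ be the unit coordinate vectors given by a labeling that satisfies every edge. They solve (9). The entry $k(u,w,s)$ equals $-1$ unless $s=0$ or $w$ is nonzero at the label of $u$. Each exception concerns a fraction $1/q$ of the triples. The bound $\|k\|_\infty\le C$ follows from (10).

In the No case, let $k$ come from a solution of (9). Call a pair $(u,w)$ *good* if

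$$|w^Tx_u|\ge\frac{|\xi|}{2\ell^2}.$$

For a good pair and $s\ge1$, we have $\Lambda_s|w^Tx_u|\ge2|\xi|$, and hence

$$\tfrac12\Lambda_s|w^Tx_u|\le|k(u,w,s)|\le\tfrac32\Lambda_s|w^Tx_u| .$$

These entries are either all zero, or grow in absolute value by a factor of at least $4q/3$ from $s$ to $s+1$. At most one of them has absolute value in $[\theta,q\theta]$. Including $s=0$, the good pairs contribute at most $2N/q$ indices. It remains to show that at most a fraction $3/q$ of the pairs are not good.

If $\xi=0$, every pair is good. Let $\xi\ne0$, and define

$$L_u=\{i\in[\ell]:|x_u(i)|\ge|\xi|/\ell^2\}.$$

By the first equation in (9), each $v$ has a label $i_v$ with $|y_v(i_v)|\ge|\xi|/\ell$. By the second, for every edge $f=(u,v)$, the set $L_u$ contains a label that $\pi_f$ sends to $i_v$.

Give each $v$ the label $i_v$ and each $u$ a uniformly random label from $L_u$. Since the vertices of $U$ have equal degrees, the expected fraction of satisfied edges is at least the average of $1/|L_u|$. This average is therefore at most $q^{-3}$. By Markov's inequality, at most a fraction $1/q$ of the vertices $u$ have $|L_u|\le q^2$.

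Now fix $u$ with $|L_u|>q^2$, and draw $w$ uniformly from $\Omega$. The probability that $w$ vanishes on $L_u$ is at most $(1-1/q)^{q^2}\le1/q$. Otherwise, condition on the support of $w$, choose an index $i\in L_u$ in this support, and condition also on all entries other than $w_i$. The $2q$ equally likely values of $w^Tx_u$ are at mutual distance at least $|\xi|/\ell^2$. At most one of them has absolute value less than $|\xi|/(2\ell^2)$.

The fraction of pairs that are not good is thus at most $1/q+1/q+1/(2q)\le3/q$. $\square$

**Lemma 5.** *In the Yes case, $\nu(A^\circ)\ge2-3\delta^2$. In the No case, $\nu(A^\circ)\le1+8\delta$.*

**Proof.** In the Yes case, take $k$ from Lemma 4, and put $x=e+k$ and $J=\{j:k_j=-1\}$. Then $x_J=0$ and $G^\circ x=e+\eta^2k$. Since $\eta C\le1/q$,

$$x^TG^\circ x\le N(1+q^{-2}),\qquad\|G^\circ x\|^2\ge N,\qquad\|(G^\circ x)_J\|^2\ge N(1-2/q)(1-q^{-2})^2 .$$

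It follows that $\nu(A^\circ)\ge2-2/q-4/q^2\ge2-3\delta^2$.

In the No case, let $x_J=0$, and write $x=\alpha e+r+k$ with $r\in M$ and $k\in K$. Put

$$g=\alpha e+\tfrac12r,\qquad D=N\alpha^2+\tfrac12\|r\|^2 .$$

Then $G^\circ x=g+\eta^2k$ and $x^TG^\circ x=D+\eta^2\|k\|^2$. Since $\alpha+r_j=-k_j$ for $j\in J$, we have

$$|g|_J^2-D=\sum_{j\in J}\big(\alpha+\tfrac12r_j\big)^2-\tfrac14\|r\|^2\le\sum_{j\in J}\alpha(\alpha+r_j)=-\alpha\sum_{j\in J}k_j. \tag{12}$$

We claim that the right-hand side is at most $7\delta D$. This is clear if $\alpha=0$. Otherwise, divide $J$ into three parts.

- The indices with $|k_j|<\delta|\alpha|$ contribute at most $\delta N\alpha^2$.
- By Lemma 4 with $\theta=\delta|\alpha|$, at most $5\delta^2N$ indices satisfy $\delta|\alpha|\le|k_j|\le|\alpha|/\delta$. They contribute at most $5\delta N\alpha^2$.
- Each remaining index of $J$ satisfies $|\alpha k_j|\le\delta k_j^2=\delta(\alpha+r_j)^2$. These indices contribute at most $\delta\|\alpha e+r\|^2=\delta(N\alpha^2+\|r\|^2)$.

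The total is at most $\delta(7N\alpha^2+\|r\|^2)\le7\delta D$, as claimed. Hence $|g|_J^2\le(1+7\delta)D$. By the triangle and Cauchy–Schwarz inequalities,

$$|G^\circ x|_J^2\le\Big(\sqrt{(1+7\delta)D}+\sqrt2\,\eta^2\|k\|\Big)^2\le(1+7\delta+2\eta^2)\,\big(D+\eta^2\|k\|^2\big).$$

Since $2\eta^2\le\delta$, the second assertion holds. $\square$

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Given a rational matrix $A\in R^{m\times n}$ with $\|A\|=1$, it is NP-hard to distinguish between the cases*

$$\gamma^*(A)=4\qquad\text{and}\qquad\gamma^*(A)\le2+\varepsilon .$$

*This remains true within each of the following two classes:*

*(a) matrices with $m<n$ whose $m$ singular values lie in $[2/3,1]$;*

*(b) square matrices with condition number at most $C_\varepsilon$ whose entries have a common denominator at most $C_\varepsilon n$, where $C_\varepsilon$ depends only on $\varepsilon$.*

**Proof.** Choose $\delta\le\varepsilon/200$ with $1/\delta$ an integer. Take $\ell$ from Theorem 2 with $\rho=q^{-3}$, and run Algorithm 1. By Lemma 3, the output has norm one and belongs to the required class.

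In the No case, Lemmas 1 and 5 give

$$\nu\big((1-7\delta)\tilde A\big)\le(1-7\delta)^2(1+5\delta)(1+8\delta)\le\exp(-\delta)\le1 .$$

Hence $\nu(A)=1$ and $\gamma^*(A)=4$. In the Yes case, they give

$$\nu(A)\ge(1-7\delta)^2(1-5\delta)(2-3\delta^2)\ge2-40\delta\ge2-\varepsilon/5,$$

so $\gamma^*(A)\le4/(2-\varepsilon/5)\le2+\varepsilon$. $\square$

**Corollary 1.** *The rule $\gamma=2/\|A\|^2$ makes $F_\gamma$ monotone and satisfies $\gamma\ge\frac12\gamma^*(A)$. Unless P = NP, there is no constant $\kappa>\frac12$ and polynomial-time algorithm that, for every rational $A\ne0$, returns $\gamma\ge\kappa\gamma^*(A)$ with $F_\gamma$ monotone.*

**Proof.** The first claim is (5). Such an algorithm would return $\gamma\ge4\kappa$ in the first case of Theorem 3 and $\gamma\le2+\varepsilon$ in the second. For $\varepsilon<4\kappa-2$, it would distinguish them. $\square$

We now return to the unscaled mapping $F$ and prescribe the extreme singular values.

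**Theorem 4.** *Fix rational numbers $\sigma>0$ and $\omega\in[0,\sigma]$, and consider the rational matrices with $\|A\|=\sigma$ and $\omega(A)=\omega$. Then the following statements hold:*

1. *If $\Psi(\sigma,\omega)\le4$, then $F$ is monotone for all of them.*
2. *If $\sigma>2$, then $F$ is monotone for none of them.*
3. *In every other case, deciding whether $F$ is monotone is co-NP-complete.*

*In particular, for matrices with $m<n$, the three cases are $\sigma\le\sqrt2$, $\sigma>2$, and $\sqrt2<\sigma\le2$.*

**Proof.** The first two assertions follow from Lemma 1 and Theorem 1. For $T=[n]\setminus J$ and $x_J=0$, we have

$$4x^TGx-|Gx|_J^2=x_T^T\big(4G_{TT}-2(G^2)_{TT}+(G_{TT})^2\big)x_T. \tag{13}$$

Failure of monotonicity is therefore certified by a set $T$ for which the rational matrix in (13) is not positive semidefinite. Thus the problem is in co-NP.

Let $\sigma\le2$ and $\Psi(\sigma,\omega)>4$. Choose a rational $\sigma_0\in(0,\sigma)$ with $\Psi(\sigma_0,\omega)>4$, and put

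$$\omega_0=\frac{\sigma_0-\sqrt{4-\sigma_0^2}}{\sqrt2},\qquad s=\sqrt2\,\sigma_0\omega_0,\qquad\theta=\frac{s-\omega_0^2}{\sigma_0^2-\omega_0^2}.$$

Then $\omega<\omega_0<\sigma_0/\sqrt2$, $\theta\in(0,1)$, and $2(\sigma_0^2+\omega_0^2)=4+2s$.

For a unit vector $y$, consider $A_0=\omega_0I+(\sigma_0-\omega_0)yy^T$. Its Gram matrix $G$ satisfies $G^2=(\sigma_0^2+\omega_0^2)G-\sigma_0^2\omega_0^2I$, so (13) becomes

$$4x^TGx-|Gx|_J^2=\|(G_{TT}-sI)x_T\|^2. \tag{14}$$

The eigenvalues of $G_{TT}-sI$ are $(\sigma_0^2-\omega_0^2)(\|y_T\|^2-\theta)$ and, if $|T|\ge2$, $-(\sigma_0^2-\omega_0^2)\theta$.

We reduce from the NP-complete problem Partition [18]: given positive integers $w_1,\dots,w_r$ with sum $W$, decide whether some of them sum to $W/2$. Fix a rational $\kappa>0$ with $\kappa\le\frac12\min\{\theta,1-\theta\}$, and also $\kappa\le|1-2\theta|$ if $\theta\ne\frac12$. Define a unit vector $y\in R^{r+2}_+$ by

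$$y_j^2=\kappa w_j/W\quad(j\le r),\qquad y_{r+1}^2=\theta-\kappa/2,\qquad y_{r+2}^2=1-\theta-\kappa/2 .$$

If a partition exists, one of its parts together with the index $r+1$ gives $\|y_T\|^2=\theta$. By (14), $\nu(A_0)=4$.

Suppose that no partition exists. With $\lambda=\sum_{j\in T\cap[r]}w_j/W$, the number $\|y_T\|^2$ is one of

$$\kappa\lambda,\qquad\theta+\kappa(\lambda-\tfrac12),\qquad1-\theta+\kappa(\lambda-\tfrac12),\qquad1-\kappa+\kappa\lambda .$$

Since $|\lambda-\frac12|\ge1/(2W)$, each of these differs from $\theta$ by at least $\kappa/(2W)$, and so does zero. Using (14) and $x^TGx\le\sigma_0^2\|x\|^2$, we get $\nu(A_0)\le4-\Delta$. Here $\Delta=c_0/W^2$, and $c_0\in(0,1]$ is any sufficiently small rational constant.

Approximate the entries of $\sqrt{1+\Delta/8}\,A_0$ by rationals, with error at most $\omega_0\Delta/(300(r+2))$. This takes polynomial time and gives

$$A_1=\sqrt{1+\Delta/8}\;QA_0,\qquad\|Q^TQ-I\|\le\Delta/100 .$$

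By Lemma 1, if a partition exists, then

$$\nu(A_1)\ge4(1+\Delta/8)(1-\Delta/20)>4 .$$

If none exists, then

$$\nu(A_1)\le(4-\Delta)(1+\Delta/8)(1+\Delta/20)<4 .$$

Since $\omega<\omega_0<\sigma_0<\sigma$, we may fix $c_0$ so small that all singular values of $A_1$ lie in $[\omega,\sigma]$. The matrix $A=A_1\oplus[\sigma]\oplus[\omega]$ then has the prescribed extreme singular values. If $\omega=0$, we delete its zero row, so that $m<n$. As $\sigma\le2$, Lemma 1 shows that $\nu(A)>4$ exactly when a partition exists. This completes the proof. $\square$

**Remark 2.** *The reduction in Theorem 4 uses numbers written in binary and an exponentially small gap. In Theorem 3(b), the gap is constant and the numbers are polynomially bounded, so that problem is strongly NP-hard.*

## 5. Examples in Compressive Sensing

We first illustrate that singular values alone do not decide monotonicity.

**Example 1.** For $A=[1\ \ 1\ \ 1]$, the choice $x=(1,0,0)^T$ and $J=\{2,3\}$ in (4) gives $\nu(A)\ge5$. Hence $F$ is not monotone for any $b$ and $\tau$. The matrix $[\sqrt3\ \ 0\ \ 0]$ has the same singular values and $\nu=3$, so its mapping is always monotone.

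Theorem 3 limits what can be computed. For strongly compressing matrices in general position, there is also an unconditional limit on the range itself.

**Theorem 5.** *Let $m<n$, and suppose that every $m$ columns of $A$ are independent. Then*

$$\frac2{\|A\|^2}\le\gamma^*(A)\le\frac4{(2-m/n)\|A\|^2}.$$

*If $A$ has independent standard Gaussian entries and $m\le n/4$, then $\gamma^*(A)\le2.01/\|A\|^2$ with probability tending to one as $n\to\infty$.*

**Proof.** Let $p$ and $y$ be unit vectors with $A^Tp=\|A\|y$. Let $T$ index the $m$ smallest values of $|y_j|$, and put $J=[n]\setminus T$. Since $A_T$ is invertible, $p=Ax$ for some $x$ with $x_J=0$. Then (4) gives

$$\nu(A)\ge(2-\|y_T\|^2)\|A\|^2. \tag{15}$$

As $\|y_T\|^2\le m/n$, the first claim follows.

A Gaussian matrix satisfies the independence condition almost surely. By rotational invariance, $y$ is distributed, up to sign, as $g/\|g\|$ for a standard Gaussian vector $g$. For a standard normal variable $Z$,

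$$\Pr(|Z|\le0.32)>\tfrac14,\qquad E\big[Z^2\mathbf 1_{\{|Z|\le0.32\}}\big]\le\frac{2(0.32)^3}{3\sqrt{2\pi}}<0.009 .$$

By the law of large numbers, with probability tending to one, at least $m$ entries satisfy $|g_j|\le0.32$, and their squares sum to less than $0.009\|g\|^2$. Then (15) gives $\gamma^*(A)\le4/(1.991\|A\|^2)<2.01/\|A\|^2$. $\square$

The signal recovery experiments in [5] use the ratio $m/n=1/4$. For large Gaussian matrices of this shape, the range of Zhao and Li can therefore be enlarged by at most half a percent.

**Remark 3.** *If $AA^T=I$, then $\|Gx\|^2=x^TGx$, and (4) gives $\nu(A)=2-\mu^2$. Here $\mu$ is the smallest nonzero singular value of any column submatrix of $A$. By results of Stewart [19] and O'Leary [20], $1/\mu$ is the condition number $\bar\chi$, which is NP-hard to approximate [12]. Since all large values of $\bar\chi$ give $\nu(A)\approx2$, that fact does not by itself yield a constant gap for $\gamma^*$.*

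## 6. Conclusions

In this paper, we have determined exactly when the monotonicity assumption behind DF-LSTT and related methods holds for the $\ell_1$-norm regularization problem. The scaling $\gamma=2/\|A\|^2$ is always admissible and is within a factor of two of the best one. Unless P = NP, no polynomial-time rule guarantees a smaller constant factor. Wherever prescribed rational extreme singular values leave the assumption undecided, checking it is co-NP-complete.

Monotonicity is a sufficient condition for convergence, and our results do not show that DF-LSTT diverges on the matrices constructed here. We leave open the complexity of deciding its convergence, and the best approximation factor for matrices in general position with a fixed ratio $m/n$.
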